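\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib,enumerate,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\cE}{\mathcal{E}}

\title{Anchor stability: one coefficient at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anchor regression traces a path of coefficient vectors from adjustment for the anchors to two-stage least squares. If the whole path is a single point, this point is known to be the causal effect, under assumptions that include faithfulness and acyclicity. In applications, some coefficients move and others do not. We ask what can be concluded about a coefficient that does not. For arbitrary edge weights and almost all noise variances, we give a necessary and sufficient condition for such a coefficient to be causal. It is enough that the anchors reach the covariate and its children. Hidden variables, feedback, unfaithful distributions and invalid instruments are allowed, and no causal order has to be known. We then show that, with high probability over a few noise variances, the bias of a coefficient is at most a constant times its movement divided by the strength of the anchors. The constant depends on the graph only through the number of children of the covariate. It is exponential in this number in general, and polynomial if there are few hidden variables or if small biases are tolerated. Lower bounds show that these dependencies cannot be avoided.
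\end{abstract}

\section{Introduction}

A regression coefficient is often considered credible if it survives a change in the analysis, for example the addition of controls, the use of an instrument, or a replication on new data. The worry is that two wrong analyses may make the same mistake.

\emph{Anchor regression} \citep{RMBP} provides a setting in which this can be studied. Let $Y\in\mathbb{R}$ be a response, $X\in\mathbb{R}^d$ covariates and $A\in\mathbb{R}^q$ anchor variables, all centered, and let $\mathrm{P}_A$ be the $L_2$-projection on the span of $A$. For $\gamma\ge0$ the population coefficient is
\begin{equation}\label{eq:anchor}
b^\gamma=\argmin_b\ \E[((\Id-\mathrm{P}_A)(Y-X\tp b))^2]+\gamma\,\E[(\mathrm{P}_A(Y-X\tp b))^2].
\end{equation}
The path $\gamma\mapsto b^\gamma$ starts at the regression adjusted for $A$, passes through ordinary least squares at $\gamma=1$, and ends at a two-stage least squares solution $b^\infty=\lim_{\gamma\to\infty}b^\gamma$.

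\subsection{Stable vectors and stable coefficients}

\citet[Theorem~4]{RMBP} prove that $b^0$ is the causal effect of $X$ on $Y$ whenever $b^0=b^\infty$. They assume an acyclic and faithful linear model, a projectability condition, and an edge from an anchor into every covariate. The proof turns the equality of the two vectors into a vanishing partial correlation between $Y$ and $A$ given $X$. One confounded covariate among thousands is typically enough to destroy this equality. Their analysis of gene expression data scores the path of each coefficient separately, by a rule that they describe as a heuristic.

This raises the following question. \emph{If a single coefficient $b_k^\gamma$ does not move, or moves little, how far can it be from the causal effect?} Faithfulness is of little help here, since the stability of one coefficient need not correspond to any conditional independence.

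\subsection{Our contribution}

We let the edge weights be arbitrary and require only that the noise variances of the covariates are not fine-tuned. Under this assumption we determine exactly when a stable coefficient is causal (Theorem~\ref{thm:exact}). The same argument shows that a least squares coefficient which replicates in one suitably shifted environment is causal, even if the shift acts on $Y$ and on hidden variables (Theorem~\ref{thm:repl}).

Our main results concern approximate stability. Let $s$ count $X_k$ and its children among the covariates, and draw the noise variances of these $s$ variables at random. We bound the probability that the movement of the coefficient is small compared with its bias (Theorem~\ref{thm:approx}). The bound is uniform over all edge weights and does not involve the number of covariates, anchors or hidden variables. It grows exponentially in $s$. For covariates with many children we show that the ratio of bias to movement, adjusted for the strength of the anchors, is at most $s^{O(m)}$ with high probability. Here $m$ can be taken proportional either to the number of hidden variables or to the logarithm of the inverse standardized bias (Theorem~\ref{thm:hub}). Both exponents are of the right order, and the exponential growth in the general case is real (Theorem~\ref{thm:lower}).

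\subsection{Related work}

Apart from \citet{RMBP}, the closest result to Theorem~\ref{thm:exact} is due to \citet{PP}. They show that two sets of non-descendants give the same adjustment formula, for all distributions compatible with an acyclic graph, if and only if both sets satisfy the back-door criterion or both have the same Markov boundary. Our result has a similar form. It concerns one number in a model with fixed weights, and it allows descendants, cycles and comparisons with two-stage least squares. \citet{CP} study which added regressors give informative robustness tests in linear models. The test of \citet{Hausman} compares least squares with instrumental variables, but takes the validity of the instruments as given.

\citet{EHS} and \citet{HK} certify an adjustment set through a conditional independence that involves a suspected instrument. Both assume faithfulness and a known time order. \citet{SBY} check single coefficients using higher moments, which requires non-Gaussian noise. The idea that non-causal regression coefficients depend on noise variances, and that exceptional variances form a null set, appears in \citet{PBM} and \citet{GSKZ}. In our setting these variances are never seen to change.

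\citet{AET} and \citet{Oster} convert coefficient movements into statements about bias by relating selection on unobservables to selection on observables. \citet{CH} bound the bias in terms of the variance that confounders explain. We assume no relation between the anchors and the confounders, and our bound vanishes with the movement.

Faithfulness alone does not permit uniformly consistent inference \citep{RSSW}, and strong faithfulness fails for most edge weights in many large graphs \citep{URBY}. \citet{SZ} assume instead that certain partial correlations are at least proportional to edge weights. Our inequalities also have a relative form, but they are derived. Perturbing a worst-case instance at random is the idea of smoothed analysis \citep{ST}. Averaging a matrix inverse over one diagonal entry at a time is a standard device for random Schr\"odinger operators \citep{AM}. We know of no earlier bounds of the kind given in Theorems~\ref{thm:approx}--\ref{thm:lower}.

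\section{Population anchor stability}

\subsection{A linear structural causal model}\label{sec:model}

We use the model of \citet{RMBP},
\begin{equation}\label{eq:sem}
\begin{pmatrix}X\\Y\\H\end{pmatrix}=\mathbf{B}\begin{pmatrix}X\\Y\\H\end{pmatrix}+\varepsilon+\mathbf{M}A,
\end{equation}
with hidden variables $H\in\mathbb{R}^r$. The noise $\varepsilon$ is independent of $A$ and has independent centered components with finite variances. Without loss of generality $\E[AA\tp]=\Id$. We assume that $\Id-\mathbf{B}$ and its principal submatrix indexed by $(Y,H)$ are invertible, so that the system has a unique solution before and after an intervention on $X$. This holds for every acyclic graph.

Solving the equations of $(Y,H)$ and substituting into those of $X$ gives
\begin{equation}\label{eq:reduced}
X=\Lambda X+\varepsilon_X+\eta+NA,\qquad Y=\beta\tp X+\zeta+\pi\tp A,
\end{equation}
where $\eta$ and $\zeta$ are linear in $(\varepsilon_Y,\varepsilon_H)$. The matrix $\Id-\Lambda$ is a Schur complement of $\Id-\mathbf{B}$ and hence invertible. The vector $\beta=\partial_x\E[Y\mid do(X=x)]$ is the causal effect, and $\pi\neq0$ means that the anchors are invalid instruments.

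Write $\omega_j=\mathrm{Var}(\varepsilon_{X_j})>0$ and $D=\mathrm{diag}(\omega)$. \emph{Throughout, all parameters other than $\omega$ are fixed and arbitrary.} ``Almost every'' refers to Lebesgue measure on $(0,\infty)^d$. For $0\le\gamma<\infty$ define
\[
C^\gamma=\Cov(\eta)+\gamma NN\tp,\qquad c^\gamma=\Cov(\eta,\zeta)+\gamma N\pi,\qquad R^\gamma=(D+C^\gamma)^{-1}.
\]
Fix a covariate $X_k$. We call $X_j$, $j\ne k$, a \emph{child} of $X_k$ if $\Lambda_{jk}\ne0$. The effect may pass through $Y$ or $H$. Put
\[
\ell=(\Id-\Lambda)e_k,\qquad S=\{j:\ell_j\ne0\},\qquad s=|S|.
\]
The set $S$ is non-empty and contains no indices other than those of $X_k$ and its children.

\begin{lemma}\label{lem:bias}
For $0\le\gamma<\infty$ we have $b_k^\gamma-\beta_k=\ell\tp R^\gamma c^\gamma$. The limits $b^\infty$ and $R^\infty$ exist. If $e_k$ lies in the column space of $\Cov(X,A)$, then $b_k^\infty$ does not depend on $\omega$.
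\end{lemma}

We refer to the last hypothesis as the \emph{rank condition}. It involves only observed variables and holds, for example, if $\Cov(X,A)$ has rank $d$. All proofs are in the Appendix.

\subsection{A stable coefficient: an example}

\begin{example}\label{ex:one}
Let $A_1,A_2,H$ and the noise variables be independent standard Gaussian, and
\[
X_1\leftarrow A_1+A_2+\varepsilon_1,\qquad X_2\leftarrow A_2+H+\varepsilon_2,\qquad Y\leftarrow X_1+X_2+2H+\varepsilon_Y.
\]
Then $\beta=(1,1)\tp$ and, by Lemma~\ref{lem:bias},
\[
b_1^\gamma=1-\frac{2\gamma}{2+5\gamma+\gamma^2},\qquad b_2^\gamma=1+\frac{2+4\gamma}{2+5\gamma+\gamma^2}.
\]
\end{example}

The vector is not stable, but the two endpoints of the first coordinate agree and are causal. For the whole vector, equal endpoints force a constant path \citep[Proposition~1]{RMBP}. For one coordinate they do not, since $b_1^1=3/4$.

Now add the edges $A_1\to X_2$ and $X_2\to X_1$, correlate the anchors, and choose all weights generically. The identity $b_1^0=b_1^\infty=\beta_1$ persists. The only non-adjacent observed pairs are $(A_i,Y)$. They are connected by $A_i\to X_2\to Y$ if we do not condition on $X_2$, and by $A_i\to X_2\leftarrow H\to Y$ if we do. Thus the observed variables satisfy no conditional independence. As $q=d$, there is no overidentifying restriction with which to test the instruments either. The next theorem nevertheless certifies the first coefficient.

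\subsection{When stability implies causality}

Join $i$ and $j$ if $C^0_{ij}\ne0$, and call the connected components of this graph on $\{1,\dots,d\}$ \emph{blocks}. A block is \emph{confounded} if $c^0_j\ne0$ for one of its members $j$. It is \emph{anchored} if the row $N_{j\bullet}$ is non-zero for one of its members $j$.

\begin{theorem}[Stability of one coefficient]\label{thm:exact}
Fix $0\le\gamma<\gamma'\le\infty$. For almost every $\omega$ the following holds. If $b_k^\gamma=b_k^{\gamma'}$, then
\[
b_k^\gamma=\beta_k\quad\Longleftrightarrow\quad\text{every confounded block that meets $S$ is anchored.}
\]
\end{theorem}

In words, the only bias that two points of the path can share comes from blocks that the anchors do not reach. The blocks need not be known in order to use the theorem.

\begin{corollary}\label{cor:exact}
Fix $0\le\gamma<\gamma'\le\infty$. For almost every $\omega$, the equality $b_k^\gamma=b_k^{\gamma'}$ implies $b_k^\gamma=\beta_k$ under each of the following conditions.
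\begin{enumerate}[(a)]
\item $N_{j\bullet}\ne0$ for all $j\in S$.
\item The rank condition holds.
\item $X_k$ has no children, and $A$ has a non-zero coefficient in the regression of $X_k$ on $(X_{-k},A)$.
\end{enumerate}
\end{corollary}

Condition (a) is the local analogue of having an edge from an anchor into every covariate, with the edge replaced by a net effect. Condition (b) requires no knowledge of the graph and covers both versions of Example~\ref{ex:one}. Edge weights may cancel exactly, as they can in regulated systems. Since confounding paths may cancel too, we conclude that the coefficient is correct but not that the graph is free of confounders.

\subsection{Limitations of anchor stability}

An exceptional set of variances is unavoidable. For $d=q=1$ and $\Lambda=0$ we have $b^0=\beta+c^0/(\omega+C^0)$ and $b^\infty=\beta+\pi/N$, and two non-zero biases may coincide at one value of $\omega$. The values $\gamma$ and $\gamma'$ must be chosen in advance, as the first path in Example~\ref{ex:one} takes many wrong values twice. Finally, it is not enough that the anchors reach $X_k$ itself.

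\begin{example}\label{ex:two}
Let $X_1\leftarrow A+\varepsilon_1$, $X_2\leftarrow X_1+H+\varepsilon_2$ and $Y\leftarrow H+\varepsilon_Y$, with $\mathrm{Var}(H)=1$. Then $b_1^\gamma=-1/(1+\omega_2)$ for all $\gamma$, although $\beta_1=0$. The block $\{2\}$ meets $S$ and is confounded but not anchored.
\end{example}

\section{Replicability and endogenous anchors}

The proof of Theorem~\ref{thm:exact} uses little about the second estimand. Fix $\gamma<\infty$. We call a function $t=P/Q$ of $\omega$ a \emph{rival} of $b_k^\gamma$ if $P$ and $Q$ are polynomials of degree at most one in each $\omega_j$, and $Q>0$ on $(0,\infty)^d$. Its \emph{strength}, in the given representation, is
\begin{equation}\label{eq:rho}
\rho=\min_{j\in S}\rho_j,\qquad \rho_j=\Big|1-\frac{\partial_{\omega_j}\log Q}{R^\gamma_{jj}}\Big|.
\end{equation}
A constant is a rival with $Q=1$ and $\rho=1$. This applies to $b_k^\infty$ under the rank condition.

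\begin{lemma}\label{lem:rival}
For $\gamma<\gamma'\le\infty$, the coefficient $b_k^{\gamma'}$ is a rival of $b_k^\gamma$ with $\rho_j=1-R^{\gamma'}_{jj}/R^\gamma_{jj}$. If the block of $j$ is anchored, then $\rho_j>0$ for almost every $\omega$.
\end{lemma}

For $(\gamma,\gamma')=(0,1)$, the number $\rho_j$ is the partial $R^2$ of the $j$-th component of $(\Id-\Lambda)X$ with $A$, given the other components. Thus $\rho$ measures the strength of the anchors. If $X_k$ has no children, $\rho$ is the partial $R^2$ of $X_k$ with $A$ given $X_{-k}$. Other rivals arise from new data sets and from new controls.

\begin{theorem}[Replicability implies causality]\label{thm:repl}
In each of the following two settings, the stated implication holds for almost every $\omega$.
\begin{enumerate}[(a)]
\item Replace $\mathbf{M}A$ in \eqref{eq:sem} by any shift $v$ that is independent of $\varepsilon$ and has finite second moments. Let $\tilde v$ be the term that then replaces $NA$ in \eqref{eq:reduced}, and suppose that $\E[\tilde v_j^2]\ne\E[(NA)_j^2]$ for all $j\in S$. If the least squares coefficient of $X_k$ in the shifted distribution equals $b_k^1$, then it equals $\beta_k$.
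\item Let $\mathbf{M}=0$, and let the anchors in \eqref{eq:anchor} be observed components of $H$, possibly descendants of $X$ and $Y$. Let $\tilde A$ be their value under $do(X=0)$. Suppose that $\Cov(\tilde A)$ is invertible and that $\Cov(\eta_j,\tilde A)\neq0$ for all $j\in S$. If $b_k^0=b_k^1$, then both equal $\beta_k$.
\end{enumerate}
\end{theorem}

Part (a) should be compared with Theorem~2 of \citet{RMBP}, by which $b^\infty$ replicates across a class of shifts whether or not it is causal. The replication of a least squares coefficient carries more information.

\section{Approximate anchor stability}

Exact equalities cannot be verified from data, and a null set can have a large neighbourhood. We now bound the probability that a biased coefficient is nearly stable. Fix $\gamma<\infty$.

\begin{assumption}\label{ass}
The variances $\omega_j$, $j\in S$, are drawn independently, and each $\log\omega_j$ has a density bounded by $L$. All other parameters are fixed.
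\end{assumption}

We write $\Pr$ for probabilities over this draw. The other parameters may be chosen by an adversary who knows its distribution. For $\kappa\in(0,1)$ let
\[
\cE=\{\omega_j\ge\kappa(\omega_j+C^\gamma_{jj})\text{ for all }j\in S\},\qquad K=\sqrt{1+4L^2/\kappa^2}.
\]
For $\gamma=0$, the event $\cE$ says that $\varepsilon_{X_j}$ accounts for at least a fraction $\kappa$ of the variance of $\varepsilon_{X_j}+\eta_j$. It excludes covariates that are near copies of hidden variables. It does not restrict the effects of $H$ or $A$ on $Y$.

\subsection{A bound that does not depend on the size of the graph}

Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$, and let $G_s(x)=\Pr(U_1\cdots U_s<x)$. For $0<x\le1$ we have $G_s(x)=x\sum_{i=0}^{s-1}\log^i(1/x)/i!$.

\begin{theorem}[Small movement implies small bias]\label{thm:approx}
Let Assumption~\ref{ass} hold and let $\delta>0$.
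\begin{enumerate}[(a)]
\item For every rival $t$, and in particular for $t=b_k^{\gamma'}$,
\[
\Pr\big(\cE,\ |b_k^\gamma-t|<\delta\rho\,|b_k^\gamma-\beta_k|\big)\le s^{3/2}\,2^s\,K^{(s+1)/2}\sqrt\delta .
\]
If $s=1$ and $t=b_k^{\gamma'}$, with $\rho$ as in Lemma~\ref{lem:rival}, the right-hand side can be replaced by $K\delta$.
\item Under the rank condition,
\[
\Pr\big(\cE,\ |b_k^\gamma-b_k^\infty|<\delta\,|b_k^\infty-\beta_k|\big)\le G_s(K^s\delta).
\]
\end{enumerate}
\end{theorem}

In a graph where every covariate has a bounded number of children, the guarantee for each coefficient is therefore the same for ten covariates and for ten thousand. The covariate may have any number of parents, and the confounding may be dense.

\subsection{Covariates with many children}

For large $s$, Theorem~\ref{thm:approx} allows a bias to hide behind an exponentially small movement. The next result shows that this requires many hidden variables and, on the event
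\[
\cE'=\{D_{SS}\succeq\kappa\,(D+C^\gamma)_{SS}\}\subseteq\cE,
\]
a very small bias. Let $\sigma^2$ be the minimal value in \eqref{eq:anchor}, divided by the corresponding minimal value for the anchor regression of $X_k$ on $X_{-k}$. For $\gamma=0$, the number $\sigma/\sqrt n$ is the usual large-sample standard error of the coefficient.

\begin{theorem}[Polynomial bounds]\label{thm:hub}
Let Assumption~\ref{ass} hold. Fix a rival $t$, an integer $m\ge1$ and $\alpha\in(0,1)$, and put $\Gamma_m=\alpha^{-4}(96K^2s^6/\kappa)^m$. With probability at least $1-\alpha$, the following statements hold whenever $\rho>0$.
\begin{enumerate}[(a)]
\item If $\cE$ occurs and $C^\gamma_{SS}$ has rank less than $m$, then
\[
|b_k^\gamma-\beta_k|\le\Gamma_m\,|b_k^\gamma-t|/\rho.
\]
\item If $\cE'$ occurs, then
\[
|b_k^\gamma-\beta_k|\le\Gamma_m\,|b_k^\gamma-t|/\rho+\kappa^{-1/2}(1-\kappa)^m\sigma.
\]
\end{enumerate}
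\end{theorem}

For $\gamma=0$, part (a) applies with $m=r+2$, where $r$ is the number of hidden variables. In part (b), fix $y\in(0,1)$ and take $m=\lceil\kappa^{-1}\log(2/(y\sqrt\kappa))\rceil$. A bias of at least $y\sigma$ is then at most $2\Gamma_m/\rho$ times the movement. The factor $\Gamma_m$ is a polynomial in $s$ whose degree is of order $\log(2/y)$, however many hidden variables there are.

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Let $\gamma=0$. There are acyclic Gaussian models that satisfy Assumption~\ref{ass} and have the following properties.
\begin{enumerate}[(a)]
\item For any $s\ge1$, $L>1$ and $\kappa\in(0,1)$: the rank condition holds, $\Pr(\cE)=1$, and with $K_-=2(L-1)/\kappa$,
\[
\Pr\big(|b_k^0-b_k^\infty|<\delta\,|b_k^\infty-\beta_k|\big)\ge G_s(K_-^s\delta)\quad\text{for all }\delta>0.
\]
\item For $s=2$ and any $L>1$ and $\kappa\in(0,1)$: the probability in Theorem~\ref{thm:approx}(a), with $t=b_k^{\gamma'}$, is at least a positive constant times $\sqrt\delta$ for all $\delta\le1$ and $\gamma'\in(0,\infty]$.
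\item For $L=3/2$, $\kappa=1/12$, any $m\ge1$ and any multiple $s$ of $m$: there are $m$ hidden variables, the rank condition holds, $\Pr(\cE')=1$, and with probability at least $11/12$,
\[
|b_k^0-\beta_k|\ge3^{-m}\sigma/5\qquad\text{and}\qquad|b_k^0-\beta_k|\ge\tfrac12(s/m)^{m/2}\,|b_k^0-b_k^\infty|.
\]
\end{enumerate}
\end{theorem}

Since $K_-/K\to1$ as $L\to\infty$, part (a) shows that both the function $G_s$ and the exponential factor in Theorem~\ref{thm:approx}(b) are correct. It also shows that a restriction such as $\cE$ is needed. By part (b), the square root in Theorem~\ref{thm:approx}(a) cannot be improved. By part (c), the degree of the polynomial in both parts of Theorem~\ref{thm:hub} is optimal up to a constant factor, for fixed $L$ and $\kappa$.

\subsection{Finite-sample confidence sets}

Suppose that $\omega$ is drawn once and that we then observe $n$ independent copies of $(X,Y,A)$.

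\begin{corollary}\label{cor:ci}
Let Assumption~\ref{ass} and the rank condition hold, and let $\Pr(\cE)\ge1-\alpha_0$ for $\gamma=0$. Let $\mathcal{I}_0\times\mathcal{I}_\infty$ be a confidence set for $(b_k^0,b_k^\infty)$ that has level $1-\alpha_1$ for every $\omega$, and let $G_s(K^s\delta)\le\alpha_2$. Then
\[
\big\{z:\ |z-y|\le|x-y|/\delta\ \text{ for some }x\in\mathcal{I}_0,\ y\in\mathcal{I}_\infty\big\}
\]
contains $\beta_k$ with probability at least $1-\alpha_0-\alpha_1-\alpha_2$ over $\omega$ and the data.
\end{corollary}

For example, let the noise be non-degenerate Gaussian, let $\Cov(X,A)$ be square and invertible, and let $n>2d$. For $\mathcal{I}_0$ we can take the $t$-interval from the regression of $Y$ on $(X,A)$. The residual $Y-X\tp b^\infty$ is Gaussian and independent of $A$, so for $\mathcal{I}_\infty$ we can take the projection of the confidence set of \citet{AR}. Both are used at level $1-\alpha_1/2$. If the coefficient is stable, the resulting set has diameter $O_P(n^{-1/2})$. Its coverage holds uniformly over all edge weights, even if every instrument is invalid. This does not contradict \citet{RSSW}, because coverage is averaged over $s$ variances.

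\section{Practical guidance}

\paragraph{Screening.}
For causal screening, the results suggest comparing the size of a coefficient with its movement divided by $\rho$. A path that stays away from zero is not sufficient. If $H\leftarrow A+\varepsilon_H$, $X\leftarrow H+\varepsilon_X$ and $Y\leftarrow H+\varepsilon_Y$ with unit variances, then $b^\gamma=(1+\gamma)/(2+\gamma)\ge1/2$, while $\beta=0$.

\paragraph{Choice of the anchors and of $\gamma$.}
The anchors should affect the covariate of interest and its children. Their validity as instruments is not needed for the guarantees. Under the rank condition, the pair $(0,\infty)$ has the advantage that $\rho=1$. Otherwise $\rho$ depends in general on the unknown matrix $\Lambda$.

\paragraph{Limitations.}
The numbers $L$ and $\kappa$ and an upper bound on $s$ have to be supplied by the user, and the constants are large. If the variances are log-uniform over one order of magnitude and $\kappa=1/2$, then $K\approx2$. For $\alpha_2=0.1$, the factor $1/\delta$ in Corollary~\ref{cor:ci} is then about $20$ for $s=1$ and about $200$ for $s=2$. The evidence is also one-sided, since a coefficient that moves may still be correct at one end of the path.

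\section{Discussion and outlook}

The causal meaning of anchor stability does not depend on the whole vector being stable. The bias of $b_k^\gamma$ is a rational function of the noise variances, and changing $\gamma$ moves its poles wherever the anchors act. Two such biases cannot agree on a set of positive measure unless the parts reached by the anchors vanish. We mention two questions that remain open.

\paragraph{Penalized estimators.}
We have treated the unpenalized path. An $\ell_1$-penalty adds a bias of its own and lets the active set vary with $\gamma$ and $\omega$. Our results do not cover the penalized score used by \citet{RMBP}.

\paragraph{Nonlinear models.}
The proofs rely on the fact that each noise variance enters the second moments through a matrix of rank one. We do not know what should replace this property in nonlinear models.

\begin{thebibliography}{99}

\bibitem[Aizenman and Molchanov(1993)]{AM}
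M.~Aizenman and S.~Molchanov. Localization at large disorder and at extreme energies: An elementary derivation. \emph{Communications in Mathematical Physics}, 157:245--278, 1993.

\bibitem[Altonji et~al.(2005)]{AET}
J.~Altonji, T.~Elder, and C.~Taber. Selection on observed and unobserved variables: Assessing the effectiveness of Catholic schools. \emph{Journal of Political Economy}, 113:151--184, 2005.

\bibitem[Anderson and Rubin(1949)]{AR}
T.W. Anderson and H.~Rubin. Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Annals of Mathematical Statistics}, 20:46--63, 1949.

\bibitem[Chen and Pearl(2015)]{CP}
B.~Chen and J.~Pearl. Exogeneity and robustness. Technical report, University of California, Los Angeles, 2015.

\bibitem[Cinelli and Hazlett(2020)]{CH}
C.~Cinelli and C.~Hazlett. Making sense of sensitivity: Extending omitted variable bias. \emph{Journal of the Royal Statistical Society, Series B}, 82:39--67, 2020.

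\bibitem[Entner et~al.(2013)]{EHS}
D.~Entner, P.~Hoyer, and P.~Spirtes. Data-driven covariate selection for nonparametric estimation of causal effects. In \emph{Artificial Intelligence and Statistics}, pages 256--264, 2013.

\bibitem[Ghassami et~al.(2017)]{GSKZ}
A.~Ghassami, S.~Salehkaleybar, N.~Kiyavash, and K.~Zhang. Learning causal structures using regression invariance. In \emph{Advances in Neural Information Processing Systems 30}, 2017.

\bibitem[Hausman(1978)]{Hausman}
J.~Hausman. Specification tests in econometrics. \emph{Econometrica}, 46:1251--1271, 1978.

\bibitem[Huber and Kueck(2022)]{HK}
M.~Huber and J.~Kueck. Testing the identification of causal effects in observational data. \emph{arXiv:2203.15890}, 2022.

\bibitem[Oster(2019)]{Oster}
E.~Oster. Unobservable selection and coefficient stability: Theory and evidence. \emph{Journal of Business \& Economic Statistics}, 37:187--204, 2019.

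\bibitem[Pearl and Paz(2010)]{PP}
J.~Pearl and A.~Paz. Confounding equivalence in causal inference. In \emph{Uncertainty in Artificial Intelligence}, 2010. arXiv:1203.3505.

\bibitem[Peters et~al.(2016)]{PBM}
J.~Peters, P.~B\"uhlmann, and N.~Meinshausen. Causal inference by using invariant prediction: Identification and confidence intervals. \emph{Journal of the Royal Statistical Society, Series B}, 78:947--1012, 2016.

\bibitem[Robins et~al.(2003)]{RSSW}
J.~Robins, R.~Scheines, P.~Spirtes, and L.~Wasserman. Uniform consistency in causal inference. \emph{Biometrika}, 90:491--515, 2003.

\bibitem[Rothenh\"ausler et~al.(2021)]{RMBP}
D.~Rothenh\"ausler, N.~Meinshausen, P.~B\"uhlmann, and J.~Peters. Anchor regression: Heterogeneous data meet causality. \emph{Journal of the Royal Statistical Society, Series B}, 83:215--246, 2021. arXiv:1801.06229.

\bibitem[Schultheiss et~al.(2024)]{SBY}
C.~Schultheiss, P.~B\"uhlmann, and M.~Yuan. Higher-order least squares: Assessing partial goodness of fit of linear causal models. \emph{Journal of the American Statistical Association}, 119:1019--1031, 2024.

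\bibitem[Spielman and Teng(2004)]{ST}
D.~Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51:385--463, 2004.

\bibitem[Spirtes and Zhang(2014)]{SZ}
P.~Spirtes and J.~Zhang. A uniformly consistent estimator of causal effects under the $k$-triangle-faithfulness assumption. \emph{Statistical Science}, 29:662--678, 2014.

\bibitem[Uhler et~al.(2013)]{URBY}
C.~Uhler, G.~Raskutti, P.~B\"uhlmann, and B.~Yu. Geometry of the faithfulness assumption in causal inference. \emph{Annals of Statistics}, 41:436--463, 2013.

\end{thebibliography}

\section{Appendix}

\textbf{Notation.} Put $\theta^\gamma=R^\gamma c^\gamma$. A missing superscript on $C$, $c$, $R$ or $\theta$ stands for the fixed value $\gamma<\infty$. We write $f=\ell\tp Rc$ for the bias and $h=b_k^\gamma-t$ for the movement. The symbol $\equiv$ means equality for all $\omega$. We use freely that a non-zero rational function vanishes only on a null set, and that a product of non-zero rational functions is non-zero.

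For $J\subseteq\{1,\dots,d\}$, let $R^{(J)}$ be the inverse of $(D+C)_{J^cJ^c}$, padded with zeros to a $d\times d$ matrix, and let $f^{(J)}=\ell\tp R^{(J)}c$. We write $j$ for $\{j\}$. By block inversion, $R\to R^{(J)}$ if $\omega_i\to\infty$ for all $i\in J$, and
\begin{equation}\label{eq:block}
R-R^{(J)}=R_{\bullet J}(R_{JJ})^{-1}R_{J\bullet}.
\end{equation}
For $j\notin J$, block inversion also gives
\begin{equation}\label{eq:rankone}
R^{(J)}=R^{(J\cup j)}+\frac{g_{j,J}\,g_{j,J}\tp}{\nu_{j,J}},\qquad g_{j,J}=e_j-R^{(J\cup j)}Ce_j,\qquad\nu_{j,J}=\omega_j+w_{j,J},
\end{equation}
with $w_{j,J}=C_{jj}-e_j\tp CR^{(J\cup j)}Ce_j$. This is a Schur complement of a positive semidefinite matrix, so $0\le w_{j,J}\le C_{jj}$. Neither $g_{j,J}$ nor $w_{j,J}$ depends on $\omega_{J\cup j}$. We omit the index $J$ if it is empty. By \eqref{eq:rankone}, $R^{(J)}$ decreases as $J$ grows, hence $\nu_j\le\nu_{j,J}$. Moreover $Re_j=g_j/\nu_j$ and $R_{jj}=1/\nu_j$, so that
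\begin{equation}\label{eq:influence}
f-f^{(j)}=\frac{(\ell\tp g_j)(c\tp g_j)}{\nu_j}=(\ell\tp g_j)\,\theta_j=\nu_j\,(R\ell)_j\,\theta_j.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:bias}}

Substitute $b=\beta+(\Id-\Lambda)\tp x$. By \eqref{eq:reduced}, the objective in \eqref{eq:anchor} becomes
\begin{equation}\label{eq:ridge}
x\tp Dx+\E[(\zeta-x\tp\eta)^2]+\gamma\|\pi-N\tp x\|_2^2 .
\end{equation}
Its minimizer is $\theta^\gamma$, which proves the first claim. With $W=N\tp R^0N$, the Woodbury identity gives, for $\gamma>0$,
\begin{align}
R^\gamma&=R^0-R^0N(\gamma^{-1}\Id+W)^{-1}N\tp R^0,\label{eq:wR}\\
\theta^\gamma&=\theta^0+R^0N(\gamma^{-1}\Id+W)^{-1}(\pi-N\tp\theta^0).\label{eq:wtheta}
\end{align}
Since $\ker W=\ker N$, both expressions converge as $\gamma\to\infty$, with the inverse replaced by the pseudoinverse $W^+$. The matrix $WW^+$ is the orthogonal projection on the column space of $N\tp$. Hence $N\tp\theta^\infty=WW^+\pi$, which does not depend on $\omega$. As $\Cov(X,A)=(\Id-\Lambda)^{-1}N$, the rank condition says that $\ell=Na$ for some $a$. Then $b_k^\infty=\beta_k+a\tp N\tp\theta^\infty$. \qed

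\subsection{Proof of Lemma~\ref{lem:rival} and an auxiliary result}

\begin{lemma}\label{lem:graph}
Let $x,y\in\mathbb{R}^d$ be fixed, and join $i$ and $j$ if $C_{ij}\ne0$. Then $x\tp Ry\equiv0$ if and only if no connected component of this graph meets both the support of $x$ and the support of $y$.
\end{lemma}

\begin{proof}
The matrix $R$ is block diagonal with respect to the components, which gives one direction. Conversely, let $j$ lie in a component that meets both supports. Take a shortest path $j=j_0,\dots,j_p$ from $j$ to the support of $y$, and let $J$ be the set of indices off the path. On the path, $C$ is tridiagonal and $y$ vanishes except at $j_p$. Therefore
\[
(R^{(J)}y)_j=\pm\,y_{j_p}\prod_{i<p}C_{j_ij_{i+1}}\Big/\det(D+C)_{J^cJ^c}\ne0.
\]
This is a limit of $(Ry)_j$, so $(Ry)_j\not\equiv0$. Likewise $(Rx)_j\not\equiv0$. Hence $\partial_{\omega_j}(x\tp Ry)=-(Rx)_j(Ry)_j\not\equiv0$.
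\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rival}]
For $\gamma'<\infty$ take $Q=\det(D+C^{\gamma'})$ and $P=\beta_kQ+\ell\tp\mathrm{adj}(D+C^{\gamma'})c^{\gamma'}$. Both are affine in each $\omega_j$, and $\partial_{\omega_j}\log Q=R^{\gamma'}_{jj}$.

We have $Q=\det(D+C^0)\det(\Id+\gamma'W)$. After division by $(\gamma')^{\mathrm{rank}(N)}$, the polynomial $Q$ therefore has a positive pointwise limit as $\gamma'\to\infty$, and $P=Qb_k^{\gamma'}$ converges too. These polynomials lie in a finite-dimensional space, so their coefficients converge. This gives the representation for $\gamma'=\infty$.

By \eqref{eq:wR}, $R^\gamma_{jj}$ is non-increasing in $\gamma$, and strictly decreasing if $N\tp R^0e_j\ne0$. If the block of $j$ is anchored, the latter holds for almost every $\omega$, by Lemma~\ref{lem:graph} with $\gamma=0$ applied to the columns of $N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}, Corollary~\ref{cor:exact} and Theorem~\ref{thm:repl}}

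All upper bounds rest on the following factorization.

\begin{lemma}\label{lem:factor}
Let $t$ be a rival, and fix $j$ and $\omega_{-j}$. Either $\rho_j(f-f^{(j)})=0$ for all $\omega_j$, or this product never vanishes and there are $z_1,z_2\in\mathbb{C}$, not depending on $\omega_j$, such that
\[
|h|=\rho_j\,|f-f^{(j)}|\cdot|1-z_1\nu_j|\,|1-z_2\nu_j|.
\]
Consequently, if $h\equiv0$, then $\theta_j\equiv0$ for every $j\in S$ with $\rho_j\not\equiv0$.
\end{lemma}

\begin{proof}
Use $\nu=\nu_j$ as the variable. By \eqref{eq:influence}, $f=f^{(j)}+a/\nu$ with constants $f^{(j)}$ and $a$. Write $Q=Q_0+Q_1\nu$. Since $R_{jj}=1/\nu$, definition \eqref{eq:rho} gives $\rho_j=|Q_0|/Q$. The first alternative is the case $aQ_0=0$. Otherwise
\begin{equation}\label{eq:quadratic}
\nu Qh=(\beta_k+f^{(j)})\,\nu Q+aQ-\nu P
\end{equation}
is a polynomial in $\nu$ of degree at most two with constant term $aQ_0\ne0$. It therefore equals $aQ_0(1-z_1\nu)(1-z_2\nu)$, and we divide by $\nu Q$.

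If $h\equiv0$, the first alternative holds for all $\omega_{-j}$. By \eqref{eq:influence}, $\rho_j(R\ell)_j\theta_j\equiv0$. Up to sign, the three factors are rational functions. For $j\in S$ we have $(R\ell)_j\not\equiv0$ by Lemma~\ref{lem:graph}, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take $t=b_k^{\gamma'}$. If $h\not\equiv0$, stability occurs only on a null set and there is nothing to prove. Let $h\equiv0$, and let $F$ be the union of the blocks that are not anchored. By Lemmas~\ref{lem:rival} and~\ref{lem:factor}, $\theta_j^\gamma\equiv0$ for $j\in S\setminus F$. The rows of $N$ indexed by $F$ vanish. Thus $C^\gamma$ is block diagonal with respect to $(F,F^c)$, and $\theta_F^\gamma=\theta_F^0$. It follows that
\[
b_k^\gamma-\beta_k\equiv\sum_{j\in S\cap F}\ell_j\,(R^0c^0)_j .
\]
By Lemma~\ref{lem:graph}, the right-hand side vanishes identically if no confounded block meets $S\cap F$, and is non-zero almost everywhere otherwise.
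\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Under (a), every block that meets $S$ is anchored. Condition (b) gives $\ell=Na$ and hence (a). Under (c) we have $S=\{k\}$. Reading off the inverse covariance matrix of $(X,A)$ from \eqref{eq:reduced}, the coefficient of $A$ is $N\tp R^0\ell/(\ell\tp R^0\ell)$. This vanishes unless the block of $k$ is anchored.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repl}]
In both settings the least squares coefficient is $b_k^1=\beta_k+\ell\tp Rc$, where $C=C^1$ in (a) and $C=\Cov(\eta)$ in (b). Let $t$ be the other coefficient. By Cramer's rule, $t$ is a ratio of two minors of a matrix of second moments. Each $\omega_j$ enters this matrix through a term of rank one, so both minors are affine in $\omega_j$.

The denominator is a positive constant times $\det(D+C')$ with $C'\succeq0$. In (a), $C'=C^0+\E[\tilde v\tilde v\tp]$. In (b), $A-\tilde A$ is a linear function of $X$, so $(X,A)$ is a fixed invertible linear image of $(\varepsilon_X+\eta,\tilde A)$, and
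\[
C'=C-\Cov(\eta,\tilde A)\Cov(\tilde A)^{-1}\Cov(\tilde A,\eta).
\]
In both cases $t$ is a rival, and $C'_{jj}\ne C_{jj}$ for $j\in S$. If all other variances tend to infinity, $\rho_j$ tends to $|1-(\omega_j+C_{jj})/(\omega_j+C'_{jj})|\ne0$. By Lemma~\ref{lem:factor}, either $h\ne0$ almost everywhere or $f=\sum_{j\in S}\ell_j\theta_j\equiv0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx} and Corollary~\ref{cor:ci}}

Let Assumption~\ref{ass} hold. Write $\cE_j=\{\omega_j\ge\kappa(\omega_j+C_{jj})\}$ and $\cE_I=\bigcap_{j\in I}\cE_j$.

\begin{lemma}\label{lem:ball}
Let $j\in S$, $w\in[0,C_{jj}]$, $z\in\mathbb{C}$ and $\nu=\omega_j+w$. For all $x>0$ and either sign,
\[
\Pr(\cE_j,\ |1-z\nu^{\pm1}|<x)\le Kx.
\]
\end{lemma}

\begin{proof}
We may assume $x<1/K$ and $z\neq0$. On the event, $|z|\nu^{\pm1}\in(1-x,1+x)$, so $\log\nu$ lies in a fixed interval of length $2\artanh x$. The event $\cE_j$ is a half-line on which $d\log\nu/d\log\omega_j=\omega_j/\nu\ge\kappa$. The probability is therefore at most
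\[
\frac{2L}{\kappa}\artanh x\le\frac{2L}{\kappa}\,\frac{x}{\sqrt{1-x^2}}\le\frac{2L}{\kappa}\,\frac{x}{\sqrt{1-K^{-2}}}=Kx.\qedhere
\]
\end{proof}

If a product of two non-negative factors is less than $x$, one of them is less than $\sqrt x$. Lemmas~\ref{lem:factor} and~\ref{lem:ball} thus give, for $j\in S$,
\begin{equation}\label{eq:onestep}
\Pr\big(\cE_j,\ |h|<x\rho_j|f-f^{(j)}|\ \big|\ \omega_{-j}\big)\le2K\sqrt x .
\end{equation}

\begin{lemma}\label{lem:product}
Let $\phi(J)=x_0-x\tp R^{(J)}y$ with fixed $x_0\in\mathbb{R}$ and $x,y\in\mathbb{R}^d$. Let $I\subseteq S$ be disjoint from $J$, with $|I|=p$. Put $Z=|\phi(J)/\phi(J\cup I)|$ on the event $\cE_I\cap\{\phi(J\cup I)\ne0\}$, and $Z=\infty$ otherwise. Then $Z$ does not depend on $\omega_J$, and
\[
\Pr(Z<\delta)\le G_p(K^p\delta)\quad\text{for all }\delta>0,\qquad\E[Z^{-1/2}]\le(4K)^{p/2}.
\]
\end{lemma}

\begin{proof}
We use induction on $p$. For $p=0$ we have $Z\ge1$, and the empty product in $G_0$ equals one. For $p\ge1$ pick $i\in I$, and let $Z'$ be the variable associated with the sets $J\cup i$ and $I\setminus i$. It does not depend on $\omega_i$, and $Z'=\infty$ implies $Z=\infty$. If $0<Z'<\infty$, then \eqref{eq:rankone} gives $\phi(J)=\phi(J\cup i)(1-z/\nu_{i,J})$ with $z$ not depending on $\omega_i$. By Lemma~\ref{lem:ball}, in all cases
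\[
\Pr(Z<\delta\mid\omega_{-i})\le\min(1,K\delta/Z').
\]
By induction, $Z'$ is stochastically at least $U_1\cdots U_{p-1}/K^{p-1}$. Hence
\[
\Pr(Z<\delta)\le\E\big[\min\big(1,K^p\delta/(U_1\cdots U_{p-1})\big)\big]=G_p(K^p\delta).
\]
The moment bound follows from this stochastic ordering and $\E[U_1^{-1/2}]=2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
For (b), apply Lemma~\ref{lem:product} to $\phi(J)=b_k^\infty-\beta_k-\ell\tp R^{(J)}c$, with $J=\emptyset$ and $I=S$. This is allowed because $b_k^\infty$ does not depend on $\omega$. We have $\phi(\emptyset)=b_k^\infty-b_k^\gamma$ and, since $R^{(S)}\ell=0$, also $\phi(S)=b_k^\infty-\beta_k$.

For (a), let $j\in S$ and apply Lemma~\ref{lem:product} to $\phi(J)=\ell_j-\ell\tp R^{(J)}Ce_j$, with $J=\{j\}$ and $I=S\setminus j$. The resulting variable $Z_j$ depends only on $\omega_{-j}$, is almost surely positive, and equals $|\ell\tp g_j|/|\ell_j|$ on $\cE$. Since $f=\sum_{j\in S}\ell_j\theta_j$, equation \eqref{eq:influence} shows that almost surely on $\cE$ some $j\in S$ satisfies
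\[
|f|\le s\,|\ell_j\theta_j|=s\,|f-f^{(j)}|/Z_j.
\]
By \eqref{eq:onestep} and a union bound, the probability in (a) is at most
\[
\sum_{j\in S}\E\Big[2K\sqrt{s\delta/Z_j}\Big]\le2Ks^{3/2}(4K)^{(s-1)/2}\sqrt\delta,
\]
which is the stated bound.

Finally, let $S=\{j\}$ and $t=b_k^{\gamma'}$. Then $f^{(j)}=0$. By Cramer's rule, $P-\beta_kQ=\ell_jQ\theta_j^{\gamma'}$ does not depend on $\omega_j$, and this persists in the limit $\gamma'=\infty$. The polynomial \eqref{eq:quadratic} therefore has degree at most one. We can take $z_2=0$ in Lemma~\ref{lem:factor}, and Lemma~\ref{lem:ball} gives the bound $K\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
By Theorem~\ref{thm:approx}(b), $|\beta_k-b_k^\infty|\le|b_k^0-b_k^\infty|/\delta$ with probability at least $1-\alpha_0-\alpha_2$. Intersect this event with $\{b_k^0\in\mathcal{I}_0,\ b_k^\infty\in\mathcal{I}_\infty\}$.
\end{proof}

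\subsection{Proof of Theorem~\ref{thm:hub}}

Define $\mu=\max\{|f-f^{(J)}|:J\subseteq S,\ |J|\le m\}$. We first bound $\mu$ by the movement and then bound the bias by $\mu$.

\medskip\noindent\textbf{Step 1: deleting a few indices.}
Let $j\in S$ and $J\subseteq S\setminus j$ with $|J|<m$. Apply Lemma~\ref{lem:product} twice, with base set $\{j\}$ and $I=J$, to obtain variables $Z$ and $Z'$ for the ratios $|\ell\tp g_j/\ell\tp g_{j,J}|$ and $|c\tp g_j/c\tp g_{j,J}|$. They depend only on $\omega_{-j}$. By \eqref{eq:rankone} and $\nu_j\le\nu_{j,J}$, almost surely on $\cE$,
\[
|f^{(J)}-f^{(J\cup j)}|\le|f-f^{(j)}|/(ZZ').
\]
Here the left-hand side is zero if $Z$ or $Z'$ is infinite. We use \eqref{eq:onestep}, the inequality $\min(1,y)\le\sqrt y$ and the Cauchy--Schwarz inequality to get
\[
\Pr\big(\cE,\ |h|<x\rho\,|f^{(J)}-f^{(J\cup j)}|\big)\le\sqrt{2K}\,x^{1/4}\,\E[(ZZ')^{-1/4}]\le(4K)^{m/2}x^{1/4}.
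\]
There are at most $s^m$ pairs $(j,J)$, and each difference in the definition of $\mu$ is a sum of at most $m$ terms $f^{(J)}-f^{(J\cup j)}$. Take $x=\alpha^4(16K^2s^4)^{-m}$. Then with probability at least $1-\alpha$, either $\cE$ fails or
\begin{equation}\label{eq:mu}
\rho\mu\le m|h|/x\le\alpha^{-4}(32K^2s^4)^m|h|.
\end{equation}

\medskip\noindent\textbf{Step 2: a generating function.}
The rest of the proof is deterministic. Put
\[
T=D_{SS}^{1/2}R_{SS}D_{SS}^{1/2},\qquad u=D_{SS}^{1/2}(R\ell)_S,\qquad\vartheta=D_{SS}^{1/2}\theta_S.
\]
Then $0\prec T\preceq\Id$. As $\ell$ is supported on $S$, we have $u=TD_{SS}^{-1/2}\ell_S$. Together with \eqref{eq:block} this gives
\[
f=u\tp T^{-1}\vartheta,\qquad\ell\tp R\ell=u\tp T^{-1}u,\qquad f-f^{(J)}=u_J\tp(T_{JJ})^{-1}\vartheta_J\quad(J\subseteq S).
\]
Compute $\det(\Id+z(T+\vartheta u\tp))-\det(\Id+zT)$ in two ways, by the matrix determinant lemma and by expansion into principal minors. As power series in $z$,
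\[
\sum_{i\ge1}(-1)^{i-1}z^i\,u\tp T^{i-1}\vartheta=\frac{1}{\det(\Id+zT)}\sum_{J\subseteq S}z^{|J|}\det(T_{JJ})\,(f-f^{(J)}).
\]
The eigenvalues and principal minors of $T$ lie in $(0,1]$. In absolute value, the coefficients of the first factor on the right are therefore bounded by those of $(1-z)^{-s}$. Up to degree $m$, the coefficients of the second factor are bounded by those of $\mu(1+z)^s$, and so by those of $\mu(1-z)^{-s}$. Hence
\[
|u\tp T^{i-1}\vartheta|\le\mu\binom{2s+i-1}{i}\le\mu\,(2s)^i\qquad(1\le i\le m).
\]
Let $\lambda_1,\dots,\lambda_m>0$ and $\psi(T)=\prod_{i\le m}(\Id-T/\lambda_i)$. Expanding the product, we obtain
\begin{equation}\label{eq:krylov}
|f|\le\mu\prod_{i\le m}(1+2s/\lambda_i)+|u\tp T^{-1}\psi(T)\vartheta|.
\end{equation}

\medskip\noindent\textbf{Step 3: choice of the $\lambda_i$.}
By block inversion, $T^{-1}=\Id+D_{SS}^{-1/2}\bar CD_{SS}^{-1/2}$, where $\bar C=(C-CR^{(S)}C)_{SS}$ satisfies $0\preceq\bar C\preceq C_{SS}$.

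In case (a), $\bar C$ has rank less than $m$, so $T$ has at most $m$ distinct eigenvalues. Let the $\lambda_i$ run through them, with repetitions if necessary. Then $\psi(T)=0$. On $\cE$ we have $1/\lambda_i\le\mathrm{tr}(T^{-1})\le s/\kappa$. Thus \eqref{eq:krylov} gives $|f|\le(3s^2/\kappa)^m\mu$, and \eqref{eq:mu} proves (a).

In case (b) take all $\lambda_i=1$. The first term in \eqref{eq:krylov} is at most $(3s)^m\mu\le\Gamma_m|h|/\rho$. On $\cE'$ we have $T\succeq\kappa\,\Id$, so the second term is at most
\[
\|T^{-1/2}u\|_2\,\kappa^{-1/2}(1-\kappa)^m\,\|\vartheta\|_2\le\kappa^{-1/2}(1-\kappa)^m\sqrt{\ell\tp R\ell\cdot\theta\tp D\theta}.
\]
By \eqref{eq:ridge}, $\theta\tp D\theta$ is at most the minimal value in \eqref{eq:anchor}. The matrix of the quadratic part of \eqref{eq:anchor} has inverse $(\Id-\Lambda)\tp R(\Id-\Lambda)$. The $k$-th diagonal entry of this inverse is $\ell\tp R\ell$, which is therefore the reciprocal of the minimal anchor loss of $X_k$ on $X_{-k}$. Hence the square root is at most $\sigma$. \qed

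\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{A family of models.}
Let $d=q=s=mp$ and split the covariates into $m$ groups of size $p$, with $k=1$ in the first group. Let $V\in\mathbb{R}^{s\times m}$ have as columns the indicator vectors of the groups, divided by $\sqrt p$. For $\tau\in(0,1)$ and $0<z<(1-\tau)/(1+\tau)$ put
\[
\tilde C=(\tau^{|i-j|})_{i,j\le m}-z\,\Id,\qquad\tilde\ell=(\tau^{1-i})_{i\le m},\qquad\tilde c=(\tau^{i-1})_{i\le m}.
\]
The eigenvalues of the autoregressive correlation matrix $(\tau^{|i-j|})$ lie between $(1-\tau)/(1+\tau)$ and $(1+\tau)/(1-\tau)$, so $\tilde C\succ0$. Let $H\sim\mathcal{N}(0,\Id_m)$ and $\varepsilon_Y\sim\mathcal{N}(0,1/p)$. In \eqref{eq:reduced} take
\[
\eta=V\tilde C^{1/2}H,\qquad\zeta=p^{-1/2}\,\tilde c\tp\tilde C^{-1/2}H+\varepsilon_Y,\qquad N=\Id,\qquad\pi=e_1,\qquad\beta=0.
\]
The vector $\ell=\sqrt p\,V\tilde\ell$ has first entry one. It is realized by $\Lambda_{j1}=-\ell_j$ for $j>1$, with all other entries of $\Lambda$ equal to zero. The model is acyclic and satisfies the rank condition. Since $\theta^\infty=\pi$, we have $b_1^\infty-\beta_1=1$.

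Let $\tilde D=(V\tp D^{-1}V)^{-1}$. This is the diagonal matrix of the harmonic means $\tilde\omega_i$ of the variances within the groups. The Woodbury identity gives $V\tp R^0V=(\tilde D+\tilde C)^{-1}$, so $b_1^0=\tilde\ell\tp(\tilde D+\tilde C)^{-1}\tilde c$. The matrix $\tilde C-\tilde c\tilde\ell\tp$ is upper triangular with diagonal entries $-z$. By the matrix determinant lemma,
\begin{equation}\label{eq:extremal}
b_1^\infty-b_1^0=\frac{\det(\tilde D+\tilde C-\tilde c\tilde\ell\tp)}{\det(\tilde D+\tilde C)}=\frac{\prod_{i\le m}(\tilde\omega_i-z)}{\det(\tilde D+\tilde C)}.
\end{equation}

\medskip\noindent\textbf{Part (a).}
Take $p=1$, $a=1/(1+K_-)$, $w=(1-\kappa)/(1+a)$ and $z=1-w$. Then $C^0_{jj}=w$, and all small $\tau$ are admissible. Let $y_j=1/(\omega_j+w)$ be independent and uniform on $[1-a,1+a]$. Since $\omega_j/(\omega_j+w)=1-wy_j\ge\kappa$, the event $\cE$ always occurs. The density of $\log\omega_j$ is
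\[
\frac{y_j(1-wy_j)}{2a}\le\frac{(1+a)-(1-\kappa)(1-a)}{2a}=\frac{\kappa}{2a}+1-\frac\kappa2=L.
\]
As $\tau\to0$, the ratio $\det(D+\tilde C)/\prod_j(\omega_j+w)$ tends to one, uniformly over the range of $\omega$. Moreover $|\omega_j-z|/(\omega_j+w)=|1-y_j|=aU_j$ with independent uniform $U_j$. Since $a<1/K_-$, equation \eqref{eq:extremal} gives $|b_1^\infty-b_1^0|\le K_-^{-s}U_1\cdots U_s$ for small $\tau$. This proves (a).

\medskip\noindent\textbf{Part (b).}
Keep $a$, $w$ and the law of the $y_j$, but take $d=2$ and $q=1$. Let $\ell=(1,-1)\tp$, $N=(1,1)\tp$, $\pi=0$, $\eta=\sqrt w\,H$ and $\zeta=\ell\tp H/\sqrt w+\varepsilon_Y$, with $H\sim\mathcal{N}(0,\Id_2)$. Then $R^0=\mathrm{diag}(y_1,y_2)$ and $c^0=\ell$. With $\Delta=1/\gamma'+y_1+y_2$, equations \eqref{eq:wR} and \eqref{eq:wtheta} give
\[
b_1^0-\beta_1=y_1+y_2,\qquad b_1^0-b_1^{\gamma'}=(y_1-y_2)^2/\Delta,\qquad\rho_j=y_j/\Delta.
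\]
The event in Theorem~\ref{thm:approx}(a) thus contains $\{|y_1-y_2|<(1-a)\sqrt{2\delta}\}$. Its probability is at least $\min\{1,(1-a)\sqrt{2\delta}/(2a)\}$.

\medskip\noindent\textbf{Part (c).}
In the family above take $p=s/m$, $\tau=1/3$ and $z=1/4$, and let the $z/\omega_j$ be independent and uniform on $[1/2,3/2]$. The density of $\log\omega_j$ is at most $3/2$. We have $\omega_j\ge1/6$, and the eigenvalues of $\tilde C$ lie in $[1/4,7/4]$. Hence $\cE'$ always occurs for $\kappa=1/12$. By \eqref{eq:extremal},
\[
|b_1^\infty-b_1^0|\le\prod_{i\le m}|1-z/\tilde\omega_i|.
\]
The variables $1-z/\tilde\omega_i$ are independent, centered and bounded by $1/2$, with variance $1/(12p)$. It follows that $|b_1^0-\beta_1|\ge1/2$ always. By Markov's inequality, $|b_1^\infty-b_1^0|\le p^{-m/2}$ with probability at least $1-12^{-m}$. Finally, evaluating \eqref{eq:ridge} at $x=0$,
\[
\sigma^2\le\ell\tp R^0\ell\cdot\E[\zeta^2]\le6p\,\|\tilde\ell\|_2^2\cdot\frac{4\|\tilde c\|_2^2+1}{p}\le6\cdot\frac{9^m}{8}\cdot\frac{11}{2}<\Big(\frac52\cdot3^m\Big)^2.
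\]
Thus $3^{-m}\sigma/5<1/2\le|b_1^0-\beta_1|$, which completes the proof. \qed

\end{document}
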